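# Optimal threshold estimation under small noise with fractional and jump components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study drift estimation for a discretely observed differential equation whose small noise is the sum of a fractional Brownian motion and a Lévy process of infinite activity. We determine the optimal rate, prove local asymptotic normality, and construct efficient estimators. If the Hurst index is below 1/2, the optimal rate can be polynomially slower than under either noise alone. In that regime the jumps below an explicit level, which involves the interpolation error of fractional Gaussian noise, act as a Brownian motion that no procedure can remove. A filtered least squares estimator with a two-sided filter is asymptotically normal and attains the information bound.

## 1 Introduction

Consider the $\mathbb R^d$-valued process given by

$$X_t=x_0+\int_0^t b(X_s,\theta_0)\,ds+\epsilon Q_t,\qquad Q_t=L_t+rB^H_t,\qquad t\in[0,1].\tag{1.1}$$

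The unknown $\theta_0$ lies in a bounded open convex set $\Theta_0\subset\mathbb R^p$ with closure $\Theta$. The process $L$ is a pure jump Lévy process with activity index $\alpha\in(0,2)$. The process $B^H$ is independent of $L$, and its coordinates are independent fractional Brownian motions with $H\in(0,1)\setminus\{1/2\}$. We observe $X$ at $t_k=k/n$, $0\le k\le n$. We let $n\to\infty$ and $\epsilon=\epsilon_n\to0$, while $r=r_n>0$ is any bounded sequence.

For Brownian noise the theory is classical; see Kutoyants [17] and Sørensen and Uchida [22]. For Lévy noise, Long, Shimizu and Sun [19] showed that the least squares estimator (LSE) has rate $\epsilon$ and, in general, a non-Gaussian limit. Shimizu [21] considered a semimartingale noise plus $rB^H$ with $r\to0$, and proposed discarding large increments. His filtered LSE looked Gaussian in simulations. He obtained normal limits when $r=0$ and all jumps are observed, and left the case of discrete data open. The choice of the threshold also remained a problem.

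Later work has mostly treated one type of noise at a time. Kobayashi and Shimizu [15] studied thresholds for small jump-diffusions. For locally stable noise without a fractional part, likelihood theory is due to Clément and Gloter [9] and Ivanenko, Kulik and Masuda [13], and Kulyk and Masuda [16] obtained the optimal rate by least absolute deviations. Cai, Chigansky and Kleptsyna [7] developed likelihood theory for Gaussian mixed noise. With both components present, Mies and Podolskij [20] estimate the noise parameters, and Bibinger and Sonntag [5] test for jumps. We know of no efficiency theory for the drift in (1.1). The observations are neither Markov nor Gaussian, and their likelihood is not explicit.

Our goal is to find out how well $\theta_0$ can be estimated, and whether thresholding achieves this. Let $v=rn^{-H}$ and $a$ be the typical sizes of one increment of $rB^H$ and of $L$. Let $\sigma^2(x)$ be the variance of the jumps smaller than $x$. We show that the experiment behaves locally as if $Q$ were

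$$rB^H+sW,$$

where $W$ is a Brownian motion and $s$ is as follows.

- If $H>1/2$ or $v\ll a$, the two noises do not interact, and $s$ is determined by the Fisher information of a stable law.
- If $H<1/2$ and $v\gg a$, then
$$s^2\sim\sigma^2\Big(\kappa\,v\sqrt{2\alpha\log(v/a)}\Big),\tag{1.2}$$
where $\kappa^2$ is the mean square error of interpolating one value of fractional Gaussian noise from all the others.

Formula (1.2) is the main finding. It shows that a rough component can determine the precision even when $r\ll s$, so that it is absent from the limit. Thresholding is optimal in this regime, provided the filter is applied to interpolation residuals.

Several ingredients have precedents. The Gaussian approximation of small jumps is from Asmussen and Rosiński [3], and [21] already links it to the filtered LSE. Logarithmic thresholds of the type (1.2) arise in volatility estimation with Brownian noise [10]. Hall and Jin [11] found the role of the interpolation error in detecting sparse signals in correlated noise with short memory. Truncation of likelihood ratios goes back to Ingster [12], and the information inequality for sums to Stam [23]. Deriving local asymptotic normality (LAN) from an efficient statistic is in the spirit of Le Cam and Yang [18]. Total variation approximation by a flow scheme is studied for Lévy noise by Clément [8]. For location problems dominated by long memory, see [4] and [25].

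The principal new step is Lemma 4, the sharp information bound behind (1.2). Its difficulty is that the spectral density of rough noise vanishes at frequency zero, where the drift is measured, and the inverse covariance is not summable.

Section 2 states the main results. Section 3 selects the threshold from the data. Section 4 treats the boundary $v\asymp a$. The theorems are proved in Section 5.

## 2 Main results

### 2.1 Notation and assumptions

We use the following notation.

- Limits are taken as $n\to\infty$, and dependence on $n$ is usually suppressed. The symbols $\lesssim$ and $\asymp$ hide constants free of $n$. The law of the sample is $P_\theta$.
- $x_t(\theta)$ solves $\dot x=b(x,\theta)$ from $x_0$, and $\Phi(x,\theta)$ is the solution at time $1/n$ started from $x$. We put
$$A_t(\theta)=\nabla_\theta b(x_t(\theta),\theta)\in\mathbb R^{d\times p},\qquad R_k(\theta)=\epsilon^{-1}\{X_{t_k}-\Phi(X_{t_{k-1}},\theta)\},$$
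and $A=A(\theta_0)$.
- $G_k$ and $J_k$ are the $k$th increments of $rB^H$ and $L$, and $Y_k=G_k+J_k$.
- For an $n\times n$ matrix $\Sigma$ and $x\in(\mathbb R^d)^n$, we write $\Sigma[x]=\sum_{k,l}\Sigma_{kl}\,x_k\cdot x_l$.
- Each coordinate of $(G_k)$ has covariance $v^2\Gamma$, where $\Gamma_{kl}=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{i(k-l)\omega}f(\omega)\,d\omega$. Recall that $f(\omega)\asymp|\omega|^{1-2H}$ and $|\Gamma_{kl}|\lesssim(1+|k-l|)^{2H-2}$.
- $\kappa_m^2$ is the minimum of $\sum_{|i|,|j|\le m}\beta_i\beta_j\Gamma_{ij}$ subject to $\beta_0=1$, and $\beta$ is the minimizer. By Kolmogorov's interpolation formula,
$$1=\kappa_0^2\ \ge\ \kappa_m^2\ \downarrow\ \kappa^2=\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{f(\omega)}\Big)^{-1}>0.$$

The following conditions are assumed throughout, with A2 and A3 holding at every $\theta_0\in\Theta_0$.

**A1.** $b$ is $C^2$ on a neighbourhood of $\mathbb R^d\times\Theta$, and $\nabla_xb$ is bounded.

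**A2.** If $\theta\in\Theta\setminus\{\theta_0\}$, then $b(x_t(\theta_0),\theta)\ne b(x_t(\theta_0),\theta_0)$ for some $t$.

**A3.** $\int_0^1A_t^\top A_t\,dt$ is positive definite.

**L.** $L$ is a standard Brownian motion in $\mathbb R^d$, time-changed by an independent subordinator $S$. The Laplace exponent $\varphi$ of $S$ is regularly varying at infinity with index $\alpha/2\in(0,1)$.

No moments of $L$ are required. With $\nu$ the Lévy measure of $L$, put

$$\bar\nu(x)=\nu(|z|>x),\qquad \sigma^2(x)=\frac1d\int_{|z|\le x}|z|^2\,\nu(dz).$$

Define $a$ by $\varphi(a^{-2})=n$, and put

$$\lambda=v/a,\qquad \tau=v\vee a,\qquad \varpi=\bar\nu(v)/n,\qquad \ell=\log(1/\varpi).$$

Let $q$ be the density with characteristic function $\exp\{-(|u|^2/2)^{\alpha/2}\}$, and let $I_\alpha=\int(\partial_1q)^2/q$. We distinguish two regimes.

**R1.** Either $H>1/2$, or $H<1/2$ and $\lambda\to0$. Put $s^2=na^2/I_\alpha$.

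**R2.** $H<1/2$ and $\lambda\to\infty$. Put $s^2=\sigma^2(\kappa v\sqrt{2\ell})$.

In either regime let $\rho^2=r^2+s^2$. We suppose that $(r/\rho,s/\rho)\to(c_1,c_2)$, as is always true along subsequences. Let $M=c_1B^H+c_2W$, with $W$ an independent standard Brownian motion, and define

$$\|h\|_M^2=\sup_{w\in C^1([0,1];\mathbb R^d)}\Big\{2\int_0^1w\cdot h\,dt-\operatorname{Var}\int_0^1w\cdot dM\Big\}.\tag{2.1}$$

This is the squared Cameron–Martin norm of $\int_0^\cdot h\,dt$, and $\|h\|_M\lesssim\|h\|_{C^1}$. Define the positive definite matrix $\mathcal I$ by $u^\top\mathcal Iu=\|Au\|_M^2$. If $c_1=0$, then $\mathcal I=\int_0^1A^\top A\,dt$.

### 2.2 The information bound and estimators attaining it

**Theorem 1.** *Suppose R1 or R2, and $\epsilon^2\log n\to0$. There are random vectors $\Delta_n\Rightarrow N(0,\mathcal I)$ such that, under $P_{\theta_0}$ and for every $u\in\mathbb R^p$,*

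$$\log\frac{dP_{\theta_0+\epsilon\rho u}}{dP_{\theta_0}}=u^\top\Delta_n-\tfrac12u^\top\mathcal Iu+o_P(1).$$

By the convolution and local asymptotic minimax theorems [24, Chapters 8–9], the best possible limit at rate $\epsilon\rho$ is therefore $N(0,\mathcal I^{-1})$.

We first construct a pilot estimator. Put

$$\bar\tau=3\tau\sqrt{\log(2+\lambda)},\qquad \rho_*^2=r^2+\sigma^2(\bar\tau),\qquad \psi^\circ(y)=\frac{y}{\max(1,|y|/\bar\tau)}.$$

Let $\tilde\theta$ be a measurable minimizer of

$$\Big|\sum_kA_{t_k}(\theta)^\top\psi^\circ(R_k(\theta))\Big|\quad\text{over}\quad \Theta_n=\Big\{\theta\in\Theta:\max_k|X_{t_k}-x_{t_k}(\theta)|\le\sqrt\epsilon\Big\}.$$

Here and below, an estimator takes an arbitrary value when its formula is undefined. The next theorem requires neither R1 nor R2. In those regimes $\rho_*\asymp\rho$.

**Theorem 2.** *For every sequence $\theta_n\to\theta_0$, we have $\tilde\theta-\theta_n=O_P(\epsilon\rho_*)$ under $P_{\theta_n}$. If $\epsilon^2\log n\to0$, then*

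$$\limsup_n\|P_{\theta_0+\epsilon\rho_*u}-P_{\theta_0}\|_{TV}\le C|u|,$$

*so $\epsilon\rho_*$ is the local minimax rate.*

Under R2, fix an integer $m\ge0$ and a number $K>1$, and take a threshold

$$\delta\sim Kv\sqrt{2\ell}.\tag{2.2}$$

For $y\in(\mathbb R^d)^n$, define the *two-sided filter*

$$\psi_k(y)=y_k\,\mathbf 1\Big\{|y_k|\le\delta,\ \Big|\sum_{|j|\le m}\beta_jy_{k+j}\Big|\le\kappa_m\delta\Big\},\qquad m<k\le n-m,\tag{2.3}$$

and let $\psi_k=0$ for the other $k$. Under R1 we instead use the stable score $\phi=-\nabla q/q$:

$$\psi_k(y)=\tau\phi(y_k/\tau)/\mu_n,\qquad \mu_nI_d=E\nabla\phi(Y_1/\tau).\tag{2.4}$$

A *weight* is a continuous map $\theta\mapsto w(\theta)\in C^1([0,1];\mathbb R^{d\times p})$ such that $\int w^\top A\,dt$ is invertible at $\theta_0$. Our estimator is

$$\hat\theta=\tilde\theta+\epsilon\Big(\int_0^1w_t(\tilde\theta)^\top A_t(\tilde\theta)\,dt\Big)^{-1}\sum_kw_{t_k}(\tilde\theta)^\top\psi_k(R(\tilde\theta)).\tag{2.5}$$

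With (2.3) and $w=A$, this is one Gauss–Newton step for filtered least squares. For $m=0$ the filter is that of [21], applied to residuals instead of raw increments.

Let $w^N(\theta)$ be the weight whose $j$th column maximizes (2.1) over polynomials of degree at most $N$, with $h$ the $j$th column of $A(\theta)$.

**Theorem 3.** *Suppose R1 or R2. Put $c_2'=c_2$ under R1, and $c_2'=c_2(K\kappa_m/\kappa)^{1-\alpha/2}$ under R2. For every $\theta_n\to\theta_0$, under $P_{\theta_n}$,*

$$\frac{\hat\theta-\theta_n}{\epsilon\rho}\ \Rightarrow\ \Big(\int_0^1w^\top A\,dt\Big)^{-1}\int_0^1w^\top d(c_1B^H+c_2'W),\qquad w=w(\theta_0).$$

*If $w=w^N$, and $N,m\to\infty$ and $K\downarrow1$ slowly enough, the limit is $N(0,\mathcal I^{-1})$. The speeds can be chosen independently of $\theta_0$.*

### 2.3 Examples and remarks

#### 2.3.1 Stable noise

Let $\varphi(x)=x^{\alpha/2}$, $H<1/2$ and $r=n^{-\gamma}$. The optimal rate is $\epsilon$ times the following quantity.

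| Range of $\gamma$ | Order of $\rho_*$ |
|---|---|
| $0\le\gamma<H(2-\alpha)/\alpha$ | $n^{-\gamma}$ |
| $H(2-\alpha)/\alpha\le\gamma<1/\alpha-H$ | $(n^{-\gamma-H}\sqrt{\log n})^{1-\alpha/2}$ |
| $\gamma\ge1/\alpha-H$ | $n^{1/2-1/\alpha}$ |

The first and last rows are the rates for fractional noise alone and stable noise alone. The middle rate is slower than both. For example, let $\alpha=1$, $H=1/10$ and $\gamma=1/2$. Each noise alone permits the rate $\epsilon n^{-1/2}$. Together they permit only $\epsilon n^{-3/10}(\log n)^{1/4}$.

#### 2.3.2 The gain from a two-sided filter

Under R2 with $c_1=0$ and $w=A$, the limit covariance is $(K\kappa_m/\kappa)^{2-\alpha}\mathcal I^{-1}$. The usual filter, $m=0$, is thus asymptotically normal and rate optimal under discrete sampling. Its efficiency tends to $\kappa^{2-\alpha}<1$ as $K\downarrow1$. This number tends to zero as $H\downarrow0$, because $f(\omega)\to1-\cos\omega$.

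#### 2.3.3 Scope

Condition L covers isotropic stable, normal inverse Gaussian and normal tempered stable processes. It is preserved when an independent isotropic variance gamma process is added. It is narrower than the semimartingale setting of [21] and excludes skewed noise. The estimators need no relation between $n$ and $\epsilon$. The condition $\epsilon^2\log n\to0$ is used only for LAN and the lower bounds.

### 2.4 On the condition for $L$

We use Karamata's theorems and Potter's bounds [6] freely.

**Proposition 1.**

(i) *As $x\downarrow0$, $\bar\nu(x)\sim C\varphi(x^{-2})$ and $\sigma^2(x)\sim\frac{\alpha}{d(2-\alpha)}x^2\bar\nu(x)$. If $\lambda\to\infty$, then $\ell\sim\alpha\log\lambda$.*

(ii) *Let $D_k=S_{t_k}-S_{t_{k-1}}$. Each negative moment of $D_1/a^2$ is bounded. The law of $J_1/a$ tends to $q$, and its Fisher information matrix tends to $I_\alpha I_d$.*

(iii) *If $x\to0$ and $x/a\to\infty$, then*

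$$nP(|J_1|>x)\sim\bar\nu(x),\qquad nE[J_1J_1^\top;|J_1|\le x]\sim\sigma^2(x)I_d,\qquad nP(D_1>x^2)\gtrsim\bar\nu(x).$$

*Proof.* (i) The tail of the Lévy measure of $S$ satisfies $\bar\Pi(x)\sim C\varphi(1/x)$. Also $\bar\nu(x)=E\bar\Pi(x^2/|Z|^2)$ for a standard Gaussian vector $Z$. Dominated convergence and Karamata's theorem give the claims.

(ii) The Laplace transform of $D=D_1/a^2$ is $\exp\{-\varphi(y/a^2)/\varphi(1/a^2)\}$. It tends to $\exp(-y^{\alpha/2})$, and for large $n$ it is at most $\exp(-y^{\alpha/4}/2)$ on $y\ge1$. This gives the moments and the weak limit.

Let $\mathsf n_D$ be the $N(0,DI_d)$ density. The density $q_n=E\mathsf n_D$ of $J_1/a$ and its gradient converge pointwise. Moreover,

$$|\nabla q_n(y)|^2/q_n(y)\le E[|y|^2D^{-2}\mathsf n_D(y)].$$

This majorant converges pointwise, and its integral $dE[D^{-1}]$ converges to the integral of the limit. Generalized dominated convergence applies.

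(iii) The sum of $\lfloor n/\bar\nu(x)\rfloor\to\infty$ independent copies of $J_1/x$ tends to the isotropic stable law with Lévy tail $y^{-\alpha}$. The first two claims are the necessary conditions for this convergence [14, Chapter 15]. The last follows from $P(D_1>x^2)\ge1-e^{-\bar\Pi(x^2)/n}$. ∎

In particular $\bar\tau\to0$, $\sigma^2(\bar\tau)\lesssim n\tau^2$ and $\rho_*=o(n\tau)$.

## 3 Choosing the threshold from the data

The filter can be tuned without knowing $H$, $r$ or the law of $L$. Let $\bar\theta$ minimize $\max_k|X_{t_k}-x_{t_k}(\theta)|$. Put $\bar R_k=R_k(\bar\theta)$ and $\mathcal N(x)=\#\{k:|\bar R_k|>x\}$.

Let $m_1$ and $m_2$ be the sample medians of $|\bar R_k|$ and $|\bar R_k+\bar R_{k+1}|$. Let $z_d$ be the median of the norm of a standard Gaussian vector. Define

$$\hat v=\frac{m_1}{z_d},\qquad \hat H=\log_2\frac{m_2}{m_1},\qquad \hat\delta=K\hat v\sqrt{2\log\frac{n}{\mathcal N(\hat v\log n)}}.$$

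Round $\hat H$ and $\log\hat\delta$ to the nearest multiples of $1/\log n$. Compute $\beta$ and $\kappa_m$ from the rounded $\hat H$. Use the rounded $\hat\delta$ in place of both $\delta$ and $\bar\tau$.

**Theorem 4.** *Suppose R2, and that $v\ge n^c\max(a,1/n)$ for some $c>0$. For fixed $m$, $K$ and $w$, this estimator has the limit given in Theorem 3.*

Thus, when $c_1=0$, the choice $w=A$ with $m$ large and $K$ close to one comes arbitrarily close to the bound for a known noise law.

## 4 What happens when the two scales coincide?

It remains to consider $H<1/2$ and $\lambda\asymp1$. Theorem 2 gives the rate. Neither component is now a small perturbation of the other, and the information constant is defined by a stationary non-Gaussian sequence.

Let $\varphi(x)=x^{\alpha/2}$ and $r=\lambda n^{H-1/\alpha}$, with $\lambda>0$ fixed. Then the law of the sequence $(Y_k/a)$ does not depend on $n$. Let $i_m$ be the Fisher information of $m$ consecutive terms for a common shift in a unit direction.

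**Theorem 5.** *In this setting, with $H<1/2$, the limit $\iota=\lim_m i_m/m$ exists and lies in $(0,I_\alpha]$. If $\epsilon^2\log n\to0$, the conclusion of Theorem 1 holds with $\rho^2=na^2/\iota$ and $\mathcal I=\int_0^1A^\top A\,dt$.*

Hence LAN holds at every point of the table in Section 2.3.1. For general $\varphi$ and general sequences $\lambda\asymp1$, we obtain the rate but not the constant.

## 5 Proofs

### 5.1 Preliminary lemmas

We use two classical facts about Gaussian vectors.

- *Gebelein's inequality.* The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation.
- *Mehler's formula.* If two standard Gaussian vectors have cross-covariance $\varrho I_d$, the covariance of functions $F,F'$ of them is $\sum_{j\ge1}\varrho^j\langle F_j,F'_j\rangle$. Here $F_j$ is the Hermite component of degree $j$.

**Lemma 1.** (a) *Let $F_k$ be a square integrable function, the same for every $k$, of $(G_j,J_j)_{|j-k|\le m}$. For numbers $|x_k|\le1$,*

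$$\operatorname{Var}\sum_kx_kF_k\le C_m\big\{n\operatorname{Var}F_1+n^{2H\vee1}\operatorname{Var}E[F_1\mid G]\big\}.$$

(b) *Let $H<1/2$ and $g(j)=(2\pi)^{-1}\int e^{ij\omega}/f(\omega)\,d\omega$. Then $g(0)=\kappa^{-2}$, and $\sum_jg(j)^{q_1}<\infty$ for some $q_1<\infty$. For diagonal $D\ge0$, the matrix $\Omega=(\Gamma+D)^{-1}$ satisfies*

$$0\le\Omega_{kl}\le g(k-l).$$

*If the diagonal entries of $D$ are i.i.d. and are at least $1$ with probability $p_0>0$, then $E\sum_{k,l}\Omega_{kl}\le Cn/p_0$.*

*Proof.* (a) Overlapping windows give the first term. For disjoint windows, the covariance equals that of the conditional means given $G$. Their correlation is at most $C_m|k-l|^{2H-2}$ by Gebelein's inequality.

(b) The off-diagonal entries of the infinite matrix $\Gamma$ are negative, and its rows sum to zero. So it equals $I-P$, where $P$ is the transition matrix of a symmetric random walk on $\mathbb Z$. Since $1/f$ is integrable, the walk is transient with Green function $g$. The Neumann series of $\Omega$ lies termwise between $0$ and $\sum_tP^t$. Since $1/f\in L^{1+c}$ for some $c>0$, the Hausdorff–Young inequality gives $q_1$.

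For the last claim we may reduce $D$ to have entries in $\{0,1\}$. Apply

$$(\Gamma+D)^{-1}[x+Dy]\le\Gamma^{-1}[x]+D[y]$$

with $y=\mathbf1/p_0$ and $x=\mathbf1-Dy$. The entries of $x$ are independent and centred, with variance at most $1/p_0$. The right side therefore has mean at most $n(g(0)+1)/p_0$. ∎

Let $P'_\theta$ be the law of the scheme $X_{t_k}=\Phi(X_{t_{k-1}},\theta)+\epsilon Y_k$.

**Lemma 2.** $\sup_\theta\|P_\theta-P'_\theta\|_{TV}\lesssim n^{-\min(H,1/2)}$.

*Proof.* We first extract independent Gaussian increments from $rB^H$. Let $\chi$ be a step function on $[0,n]$, and let $\bar\chi$ be its average over unit intervals. Then

$$\int_{\mathbb R}|\widehat{\bar\chi}(\omega)|^2|\omega|^{2H-1}d\omega\lesssim\max(1,n^{1-2H})\|\bar\chi\|_2^2.$$

To see this, use $|\widehat{\bar\chi}|^2\le n\|\bar\chi\|_2^2$ on $|\omega|\le1/n$, and Plancherel's identity on $1/n<|\omega|\le\pi$. On $|\omega|>\pi$, use that $|\widehat{\bar\chi}|$ is at most $2/|\omega|$ times the modulus of the Fourier series of the values of $\bar\chi$.

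We have $\operatorname{Var}\int\chi\,dB^H=C\int|\hat\chi|^2|\omega|^{1-2H}d\omega$ and $\|\bar\chi\|_2^2=\langle\chi,\bar\chi\rangle$. Cauchy–Schwarz gives

$$\operatorname{Var}\int\chi\,dB^H\gtrsim\min(1,n^{2H-1})\|\bar\chi\|_2^2.$$

By self-similarity, $rB^H$ therefore has the law of $Z+Z'$, with $Z,Z'$ independent continuous Gaussian processes. Here $Z$ is linear between grid points and has i.i.d. $N(0,V_0I_d)$ increments, where $V_0\asymp v^2\min(1,n^{2H-1})$.

Given $S$, the increments $\xi_k$ of $Z+L$ are independent $N(0,V_kI_d)$ vectors, with $V_k=V_0+D_k$. Gaussian regression gives, on $[t_{k-1},t_k]$,

$$Q_t-Q_{t_{k-1}}=\chi_k(t)\xi_k+Z_k''(t),\qquad 0\le\chi_k\le1,\quad\chi_k(t_k)=1,$$

where $(Z''_k)$ is independent of $(\xi_k)$ given $S$.

Condition on $S$ and $(Z''_k)$. Under (1.1) with parameter $\theta$, we have $R_k(\theta)=Y_k+e_k(\xi_1,\dots,\xi_k)$. Gronwall's inequality gives

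$$|e_k|\lesssim n^{-1}\sup_{t_{k-1}\le t\le t_k}|Q_t-Q_{t_{k-1}}|,\qquad |\partial_{\xi_k}e_k|\lesssim n^{-1}.$$

For large $n$, the map $\xi\mapsto\xi+e$ is thus a triangular diffeomorphism. The Kullback–Leibler divergence of the law of $\xi+e$ from that of $\xi$ is

$$\sum_kE\Big[\frac{2\xi_k\cdot e_k+|e_k|^2}{2V_k}-\log\det(I_d+\partial_{\xi_k}e_k)\Big]=\sum_k\frac{E|e_k|^2}{2V_k}+O(1/n),$$

by Gaussian integration by parts. Since $E[|e_k|^2\mid S]\lesssim n^{-2}(v^2+D_k)$, the mean divergence is $O(n^{-\min(2H,1)})$. Pinsker's inequality finishes the proof, because $R(\theta)$ determines the sample. ∎

From now on we work under $P'_\theta$. By A1, locally uniformly, $n\nabla_\theta\Phi=\nabla_\theta b+O(1/n)$ and $n\nabla_x\nabla_\theta\Phi=O(1)$. By Gronwall's inequality, $\max_k|X_{t_k}-x_{t_k}(\theta)|=O_P(\epsilon)$. For a function $h$, put $\bar h_k=\int_{t_{k-1}}^{t_k}h\,dt$.

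**Lemma 3.** *Let $\epsilon^2\log n\to0$, $0<\rho\lesssim\rho_*$ and $h=Au$. The law of $R(\theta_0)$ under $P'_{\theta_0+\epsilon\rho u}$ is within $o(1)$, in total variation, of the law of $Y+\rho\bar h$.*

*Proof.* By taking subsequences, assume that $\lambda$ converges in $[0,\infty]$. Under the first law, $R_k(\theta_0)=Y_k+\rho\bar h_k+z_k$, where

$$z_k=\frac\rho n\,y_k,\qquad y_k=\int_0^1n\nabla_\theta\Phi(X_{t_{k-1}},\theta_0+t\epsilon\rho u)u\,dt-n\bar h_k.$$

Note that $z_k$ is a function of the earlier residuals. Given $S$, the vector $Y$ is Gaussian with covariance $\Sigma=v^2\Gamma+\operatorname{diag}(D_k)$.

Work under the second law, so that $R(\theta_0)=Y+\rho\bar h$. The conditional log likelihood ratio is $z^\top\Sigma^{-1}Y-\frac12\Sigma^{-1}[z]$. By the Cholesky factorization, its first term is the final value of a martingale with predictable variation $\Sigma^{-1}[z]$. By Lenglart's inequality and Scheffé's lemma, it suffices to prove $\Sigma^{-1}[z]\to0$ in probability.

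We have $\max_k|y_k|=O_P(\epsilon+1/n)$. Proposition 1 gives $\sum_kD_k^{-1}=O_P(n/a^2)$.

Suppose $H<1/2$. The entries of $\Sigma^{-1}$ are nonnegative, so $\Sigma^{-1}[z]\le\max_k|z_k|^2\,\Sigma^{-1}[\mathbf1]$. There are three bounds on $\Sigma^{-1}[\mathbf1]$:

- It is $O(n^2/r^2)$, because $t\mapsto t$ is in the Cameron–Martin space of $B^H$.
- It is at most $\sum_kD_k^{-1}=O_P(n/a^2)$.
- If $\lambda\to\infty$, it is $O_P(n/(v^2\varpi))$ by Lemma 1(b).

Also $\sigma^2(\bar\tau)\lesssim na^2$ for bounded $\lambda$, and $\sigma^2(\bar\tau)\lesssim nv^2\varpi\log n$ otherwise. Hence $\Sigma^{-1}[z]=O_P((\epsilon+1/n)^2\log n)$.

Suppose $H>1/2$. Then $\rho^2\lesssim r^2+na^2$, and $\Sigma^{-1}[z]\le\sum_k|z_k|^2/D_k=o_P(\rho^2/(na^2))$. It remains to show $\Sigma^{-1}[z]=o_P(\rho^2/r^2)$, which follows if $\Gamma^{-1}[y]=o_P(n^{2-2H})$.

Extend $y$ by zero to $\mathbb Z$. Since $1/f(\omega)\asymp\sum_{j\ge1}j^{-2H}(1-\cos j\omega)$,

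$$\Gamma^{-1}[y]\le\frac1{2\pi}\int\frac{|\hat y|^2}f\lesssim\sum_{j\ge1}j^{-2H}\sum_k|y_{k+j}-y_k|^2.$$

For fixed $\eta>0$, the terms with $j>\eta n$ contribute $o_P(n^{2-2H})$. With probability tending to one, the sample stays in a fixed compact set. On this event,

$$\sum_k|y_{k+j}-y_k|^2\lesssim j+\sum_{k=0}^{n-j}|Q_{t_{k+j}}-Q_{t_k}|^2.$$

Given $S$, the right side has mean at most $Cj(1+S_1)$. The resulting bound for the terms with $j\le\eta n$ has conditional mean at most $C(1+S_1)(\eta n)^{2-2H}$. Let $\eta\downarrow0$. ∎

Let $\mathsf p$ be the density of $Y$, which is smooth and positive. The score for a shift $x$ is $\Xi_x(y)=-x\cdot\nabla\log\mathsf p(y)$. We write $\Xi_x=\Xi_x(Y)$.

**Lemma 4.** *Let $(v^2\Gamma)^{-1}[x]=O(1)$ and $\sum_k|y_k|^2=O(s^2/n)$. Suppose either R1, or R2 together with $\max_k|y_k|=O(s/n)$. Then*

$$E\,\Xi_{x+y}^2\le(v^2\Gamma)^{-1}[x]+\frac n{s^2}\sum_k|y_k|^2+o(1).\tag{5.1}$$

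*Proof.* Add the score of $G$ for the shift $x$ to the score of $J$ for the shift $y$. The conditional mean of this sum given $Y$ is $\Xi_{x+y}$. Under R1, (5.1) therefore follows from Proposition 1(ii).

Suppose R2, and measure all lengths in units of $v$. Fix $\eta\in(0,1/4)$. Constants may depend on $\eta$. We shall represent the score as the conditional mean of a variable that is close to a weighted sum of the jumps below the threshold.

*Step 1: splitting the noise.* Write $L$ as the sum of independent subordinated Brownian motions with Laplace exponents $\eta\varphi$ and $(1-\eta)\varphi$.

Let $\mathsf d_k\in\{0,1\}$ indicate that the $k$th increment of the first subordinator exceeds $1$. As in Proposition 1(iii), $P(\mathsf d_k=1)\gtrsim\varpi$. Given that subordinator, split the $k$th increment of the first process into an $N(0,\mathsf d_kI_d)$ vector and an independent Gaussian remainder. Add the former to $G_k$, and call the sum $\tilde G_k$.

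From the second process, select the jumps with

$$1<|z|\le\kappa\sqrt{2(1-2\eta)\ell}.$$

Let $n_k$ be their number in the $k$th interval, $\tilde J_k$ their sum, and $\mu$ their intensity measure per interval. Its mass satisfies $|\mu|\le\varpi$. Write $\int zz^\top\mu(dz)=\varsigma I_d$. Then

$$\varsigma\sim(1-\eta)(1-2\eta)^{1-\alpha/2}s^2/n,\qquad \varpi\lesssim\varsigma\lesssim\varpi\ell.\tag{5.2}$$

Let $\mathcal G$ be generated by the first subordinator and $Y-\tilde G-\tilde J$, and write $E'=E[\,\cdot\mid\mathcal G]$. Given $\mathcal G$, the vector $\tilde G$ is Gaussian and independent of the selected jumps. Its precision matrix is $\Omega=(\Gamma+\operatorname{diag}\mathsf d)^{-1}$.

Put $\zeta=\Omega\tilde G$, which has conditional covariance $\Omega$, and put $\omega_k=\Omega_{kk}$. By Lemma 1(b) and $\Gamma_{kk}+\mathsf d_k\le2$,

$$\tfrac12\le\omega_k\le\kappa^{-2},\qquad 0\le\Omega_{kl}\le g(k-l),\qquad E\sum_{k,l}\Omega_{kl}\lesssim n/\varpi.\tag{5.3}$$

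*Step 2: variables orthogonal to the data.* Put

$$\mathcal E_k^\pm(z)=\exp\{z\cdot\zeta_k\pm\tfrac12\omega_k|z|^2\},\qquad \chi_k^\pm(z)=\mathbf1\{\mathcal E_k^\pm(z)\le\varpi^{-(1-\eta)}\},$$

$$N_k=\mathbf1\{n_k=1\}\,\tilde J_k\chi_k^+(\tilde J_k)-\mathbf1\{n_k=0\}\int z\,\mathcal E_k^-(z)\chi_k^-(z)\,\mu(dz).$$

Adding $z$ to $\tilde G_k$ changes the law of $\tilde G$ by the density $\mathcal E_k^-(z)$. It replaces $\zeta_k$ by $\zeta_k+\omega_kz$, and hence $\chi^-_k(z)$ by $\chi^+_k(z)$.

Let $Y^{(k)}$ be $Y$ with $\tilde J_k$ removed, and let $F$ be bounded. After multiplication by $F(Y)$, both terms of $N_k$ have the same conditional mean, namely

$$e^{-|\mu|}\int z\,E'\big[F(Y^{(k)})\mathcal E_k^-(z)\chi_k^-(z)\big]\,\mu(dz).$$

Thus $E[N_k\mid Y]=0$. Gaussian integration by parts gives $\Xi_{x+y}=E[(x+y)\cdot\zeta\mid Y]$. With $\bar N_k=E'[N_k\mid\tilde G]$, we obtain

$$\Xi_{x+y}=E\Big[\,x\cdot\zeta+\frac1\varsigma\sum_ky_k\cdot(N_k-\bar N_k)+\frac1\varsigma\sum_ky_k\cdot(\varsigma\zeta_k+\bar N_k)\ \Big|\ Y\Big].\tag{5.4}$$

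*Step 3: the first two terms.* By Cauchy–Schwarz and $E'\mathcal E^-_k(z)=1$,

$$E'\Big|\int z\,\mathcal E_k^-\chi_k^-\,d\mu\Big|^2\le|\mu|\,\varpi^{-(1-\eta)}d\varsigma\le d\varpi^\eta\varsigma.$$

Consequently,

$$E'(y_k\cdot N_k)^2\le(1+d\varpi^\eta)\varsigma|y_k|^2,\qquad E'|\bar N_k|^2\lesssim\varpi^{1+\eta}\ell.\tag{5.5}$$

Given $\mathcal G$ and $\tilde G$, the variables $N_k-\bar N_k$ are independent and centred. So the first two terms in (5.4) are orthogonal, and their sum has second moment at most

$$\Gamma^{-1}[x]+(1+o(1))\varsigma^{-1}\sum_k|y_k|^2.\tag{5.6}$$

*Step 4: the last term.* We claim that, uniformly over deterministic vectors with $|e_k|\le1$,

$$E\Big(\sum_ke_k\cdot(\varsigma\zeta_k+\bar N_k)\Big)^2=o(n\varpi).\tag{5.7}$$

Given $\mathcal G$, the variable $\bar N_k$ is a function of $\zeta_k$. For any polynomial $P$, the change of measure in Step 2 gives

$$E'[\bar N_kP(\zeta_k)]=e^{-|\mu|}\int z\,E'\big[\chi_k^+(z)\{P(\zeta_k)-P(\zeta_k+\omega_kz)\}\big]\,\mu(dz).\tag{5.8}$$

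Hence $\bar N_k$ is centred. Its first Hermite component is $-\varsigma_k\zeta_k$, where

$$\varsigma_kI_d=e^{-|\mu|}\int zz^\top E'\chi_k^+(z)\,\mu(dz).$$

On the support of $\mu$ we have $\omega_k|z|^2/2\le(1-2\eta)\ell$. This is where the constant $\kappa\sqrt2$ enters. Thus $\chi_k^+(z)=0$ requires $z\cdot\zeta_k>\eta\ell$, which has probability at most $\varpi^{\eta^2/4}$. It follows that $|\varsigma-\varsigma_k|\lesssim\varpi^{1+\eta^2/4}\ell$. By (5.3), the first Hermite components contribute $O(n\varpi^{1+\eta^2/2}\ell^2)$ to (5.7).

For the higher components, put $c=\eta/(2q_1)$ and fix an integer $j_0\ge2/c$. Call a pair $(k,l)$ *near* if $g(k-l)>\varpi^c$. There are $O(n\varpi^{-\eta/2})$ near pairs. By (5.5), they contribute $O(n\varpi^{1+\eta/2}\ell)$.

On the support of $\mu$ we have $|z|\lesssim\sqrt\ell$. So by (5.8), each Hermite component of $\bar N_k$ of degree at most $j_0$ has norm $O(\varpi\ell^{(j_0+1)/2})$.

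For a pair that is not near, the correlation $\varrho$ between $\zeta_k$ and $\zeta_l$ satisfies $0\le\varrho\le2\Omega_{kl}\le2\varpi^c$. By Mehler's formula and (5.5), the components of degree at least two have covariance at most

$$C\big(\varrho^2\varpi^2\ell^{j_0+1}+\varrho^{j_0+1}\varpi\big)\lesssim\Omega_{kl}\big(\varpi^{2+c}\ell^{j_0+1}+\varpi^3\big).$$

Summing and using (5.3) gives $o(n\varpi)$. This proves (5.7).

Since $\max_k|y_k|^2\lesssim\varsigma/n$, the last term in (5.4) has second moment $o(\varpi/\varsigma)=o(1)$. Combine (5.2), (5.4) and (5.6), and let $\eta\downarrow0$. ∎

Under R2 put $J_k^*=J_k\mathbf1\{|J_k|\le\kappa_m\delta\}$. Under R1 put $J_k^*=\tau\phi(J_k/\tau)/\mu_n$.

**Lemma 5.** *Suppose R1 or R2.*

(i) *Uniformly over numbers $|x_k|\le1$,*

$$E\Big|\sum_kx_k(\psi_k(Y)-G_k-J_k^*)\Big|^2=o(\rho^2).$$

*For $w\in C^1$, we have $\rho^{-1}\sum_kw_{t_k}^\top\psi_k(Y)\Rightarrow\int w^\top d(c_1B^H+c_2'W)$.*

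(ii) *Let $u_n$, $z$ and $\hat w$ be random, with $u_n=O_P(1)$, $\max_k|nz_k/\rho-A_{t_k}u_n|=o_P(1)$ and $\|\hat w-w\|_\infty=o_P(1)$. Then*

$$\rho^{-1}\sum_k\hat w_{t_k}^\top\{\psi_k(Y+z)-\psi_k(Y)\}=\int_0^1w^\top A\,dt\;u_n+o_P(1).$$

*Both parts remain true if $\beta$ and $\kappa_m$ in (2.3) are replaced by deterministic sequences converging to them, with $\beta_0=1$.*

*Proof.* Put $F_k=\psi_k(Y)-G_k-J_k^*$. It is centred by symmetry.

*Regime R2, part (i).* The $2m$ boundary terms are negligible. Put $\varpi_\delta=\bar\nu(\delta)/n$. Then $s^2\asymp n\delta^2\varpi_\delta$ and $\varpi_\delta\gtrsim\varpi/\ell$. By Lemma 1(a), it suffices to show $E|F_k|^2=o(\delta^2\varpi_\delta)$. We always have $|F_k|\le2\delta+|G_k|$.

Fix a small $\eta>0$, and call an index $j$ in the window *large* if $|J_j|>\eta\delta$. There are four cases.

- *No index is large.* Then $F_k=0$ unless the filter rejects. Rejection requires the norm of one of two standard Gaussian vectors to exceed $(1-C\eta)K\sqrt{2\ell}$. Since $K>1$, this has probability $O(\varpi^{1+c})$ for some $c>0$. By Hölder's inequality the contribution is $o(\delta^2\varpi_\delta)$.
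- *At least two indices are large.* The contribution is $O(\delta^2\varpi_\delta^2)$.
- *Exactly one index $j\neq k$ is large.* Then $F_k\in\{0,-Y_k\}$. By independence the contribution is $O(\varpi_\delta(v^2+\delta^2\varpi_\delta))$.
- *Only $k$ is large.* Outside an event of probability $o(1)$ that is independent of $J_k$, both vectors tested in (2.3) are within $\eta\delta$ of $J_k$. Then $F_k\in\{0,-G_k\}$ unless $||J_k|-\kappa_m\delta|\le\eta\delta$. By Proposition 1, the contribution is at most $(C\eta+o(1))\delta^2\varpi_\delta$, with $C$ free of $\eta$.

Letting $\eta\downarrow0$ proves the bound. The $J_k^*$ are i.i.d., centred and independent of $G$. They are bounded by $\delta$, and $\delta=o(s)$ because $\bar\nu(\delta)\to\infty$. Also $n\operatorname{Cov}J_1^*\sim(K\kappa_m/\kappa)^{2-\alpha}s^2I_d$. Lindeberg's theorem gives the limit.

*Regime R2, part (ii).* We may assume $\max_k|z_k|\le C\rho/n=o(v)$. An indicator can change only if one of the tested vectors is within $O(\rho/n)$ of its threshold sphere. In that case $|Y_k|\le2\delta$.

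Each tested vector is the sum of an isotropic Gaussian vector of scale $\asymp v$ and an independent vector. The norm of the latter exceeds $\kappa_m\delta/2$ with probability $O(\varpi)$. Near the sphere, the density of the sum is therefore $O(v^{-d}\varpi^c)$ for some $c>0$. The total effect of the changed indicators is bounded by a variable with mean

$$O\big(n\cdot\delta\cdot v^{-d}\varpi^c\cdot\delta^{d-1}\rho/n\big)=O(\rho\,\ell^{d/2}\varpi^c)=o(\rho).$$

A fraction $1-o_P(1)$ of the indicators equal one, and (ii) follows.

*Regime R1.* The isotropic stable density satisfies $|\nabla^jq|\lesssim q$ for every $j$. So $\phi$ and its derivatives are bounded.

Every subsequential limit of $Y_1/\tau$ has the form $\sqrt VZ$, with $V>0$ independent of the standard Gaussian vector $Z$. Since $\phi(y)\cdot y>0$ for $y\ne0$, Gaussian integration by parts shows that $\liminf\mu_n>0$. If $\lambda\to0$, then $\mu_n\to I_\alpha$.

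Thus $|F_k|\lesssim|G_k|$. The choice of $\mu_n$ gives $E[F_kG_k^\top]=0$. By Mehler's formula, the variance in (i) is $O(v^2\sum_{k,l}\Gamma_{kl}^2)$. This is $O(nv^2)=o(s^2)$ for $H<1/2$, and $o(r^2)$ for $H>1/2$.

If $\lambda\to0$, then $n\operatorname{Cov}J_1^*\sim s^2I_d$, and Lindeberg's theorem applies. Along a subsequence with $\lambda$ bounded below, we have $H>1/2$ and $n\tau^2=o(r^2)$. Then $c_2=0$ and the $J_k^*$ are negligible.

Part (ii) follows from Taylor's formula, since $\rho/n=o(\tau)$, and from Lemma 1(a) applied to $\nabla\phi(Y_k/\tau)$. ∎

**Lemma 6.** *Let $x=x_n$ satisfy $\limsup E\,\Xi_x^2\le I$. Suppose there are statistics $T_n$ with $T_n(Y)\Rightarrow N(0,I)$ and $T_n(Y+tx)-T_n(Y)\to tI$ in probability for $|t|\le1$. Then $\Xi_x-T_n(Y)=o_P(1)$, and*

$$\log\{\mathsf p(Y-x)/\mathsf p(Y)\}=\Xi_x-I/2+o_P(1).$$

*Proof.* For bounded measurable $F$,

$$EF(Y+tx)-EF(Y)=\int_0^tE[\Xi_x\,F(Y+t'x)]\,dt'.\tag{5.9}$$

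Let $(\Xi,T)$ be a subsequential limit of $(\Xi_x,T_n(Y))$. Take $F=\chi(T_n)$ with $\chi\in C_c^\infty$, pass to the limit, and differentiate at $t=0$. This gives

$$E[\Xi\chi(T)]=IE\chi'(T)=E[T\chi(T)].$$

So $E[\Xi\mid T]=T$. Since $E\Xi^2\le ET^2$, we get $\Xi=T$. This proves the first claim.

Next take $F=\mathbf1_B$ in (5.9). By Gronwall's inequality, for $|t|\le1$ and any $C>0$,

$$P(Y+tx\in B)\le e^C\{P(Y\in B)+E(|\Xi_x|-C)^+\}.$$

The last expectation tends to $E(|T|-C)^+$, which is $o(e^{-C})$ as $C\to\infty$. So the laws of $Y+tx$ are contiguous to that of $Y$. Consequently, for each $t\in[0,1]$,

$$e_n(t):=\Xi_x(Y-tx)-T_n(Y)+tI=o_P(1).$$

The process $U(t)=\{\mathsf p(Y-tx)/\mathsf p(Y)\}^{1/2}$ solves

$$2U'=(T_n(Y)-tI)U+e_nU,\qquad U(0)=1.$$

It satisfies $EU(t)^2=1$ and $4EU'(t)^2=E\Xi_x^2$. Thus $e_nU\to0$ in measure on the product space, and $\int_0^1(e_nU)^2dt=O_P(1)$. Hence $\int_0^1|e_nU|\,dt=o_P(1)$. Solving the linear equation gives $U(1)^2=\exp\{T_n(Y)-I/2\}+o_P(1)$. ∎

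### 5.2 Proof of Theorem 1

Let $h=Au$, and let $\|\cdot\|_H$ be the norm (2.1) for $B^H$ alone. The formula for the Cameron–Martin norm of a sum of independent Gaussian processes reads

$$\|h\|_M^2=\inf\{\|h_1\|_H^2+\|h_2\|_{L^2}^2:\ h=c_1h_1+c_2h_2\}.$$

For $H<1/2$ we may restrict to bounded $h_2$. If $c_1=0$, then $h_2=h$. If $c_1>0$, truncate $h_2$ and move the remainder into $h_1$, using $\|\cdot\|_H\lesssim\|\cdot\|_{L^2}$.

Sampling cannot increase a Cameron–Martin norm, so $(v^2\Gamma)^{-1}[\bar h_1]\le r^{-2}\|h_1\|_H^2$. Lemma 4, with $x=\rho c_1\bar h_1$ and $y=\rho c_2\bar h_2$, now gives

$$\limsup E\,\Xi_{\rho\bar h}^2\le u^\top\mathcal Iu.\tag{5.10}$$

By the definition of $w^N$ and the density of polynomials in $C^1$,

$$\mathcal I_N:=\int_0^1(w^N)^\top A\,dt=\operatorname{Cov}\int_0^1(w^N)^\top dM\ \uparrow\ \mathcal I.\tag{5.11}$$

Take $T_n(y)=\rho^{-1}\sum_k(w^N_{t_k}u)\cdot\psi_k(y)$. By Lemma 5, $T_n(Y)$ is asymptotically centred normal. Also $T_n(Y+t\rho\bar h)-T_n(Y)\to t\,u^\top\mathcal I_Nu$ in probability, with error probabilities uniform over $|t|\le1$.

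As $N,m\to\infty$ and $K\downarrow1$, both the limiting variance and the slope tend to $u^\top\mathcal Iu$. A diagonal sequence therefore satisfies Lemma 6.

Since $\Xi_{\rho\bar h}$ is linear in $u$, this proves LAN for the shifts $Y+\rho\bar h$. Lemmas 2 and 3 replace each of the two laws by one within $o(1)$ in total variation. This changes the likelihood ratio by $o_P(1)$. ∎

### 5.3 Proof of Theorem 2

Both the tightness of the estimator and the boundedness of $E\,\Xi^2_{\rho_*\bar h}$ can be checked along subsequences. So assume that $\lambda$ converges in $[0,\infty]$.

Put $F_k=\psi^\circ(Y_k)-G_k$. It is centred, and

$$|F_k|\le(|J_k|\wedge2\bar\tau)+|G_k|\mathbf1\{|G_k|>\bar\tau\}.$$

We have $nE|F_k|^2\lesssim\sigma^2(\bar\tau)$. This is immediate for bounded $\lambda$. For $\lambda\to\infty$, use Proposition 1(iii) and $\liminf\bar\tau/(v\sqrt{2\ell})>1$. Moreover $F_k$ is Lipschitz in $G_k$, so $\operatorname{Var}E[F_k\mid G]\lesssim v^2$.

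By Lemma 1(a), the partial sums $Z_t=\sum_{t_k\le t}\psi^\circ(Y_k)$ satisfy $\sup_tE|Z_t|^2\lesssim\rho_*^2$. Summation by parts gives

$$\sup_{\|w\|_{C^1}\le1}\Big|\sum_kw_{t_k}^\top\psi^\circ(Y_k)\Big|\le|Z_1|+\int_0^1|Z_t|\,dt=O_P(\rho_*).\tag{5.12}$$

With probability tending to one, $\theta_n\in\Theta_n$. By A2 and compactness, $\Theta_n$ shrinks to $\theta_0$ in probability. Uniformly on $\Theta_n$,

$$R_k(\theta)=Y_k-(n\epsilon)^{-1}\tilde A_k(\theta)(\theta-\theta_n),\qquad \max_k|\tilde A_k(\theta)-A_{t_k}|=o_P(1).\tag{5.13}$$

Write $\tilde\theta-\theta_n=n\epsilon xe$ with $x\ge0$ and $|e|=1$. Put $V_k=\psi^\circ(Y_k)-\psi^\circ(R_k(\tilde\theta))$. The minimizing property and (5.12) give $\sum_kA_{t_k}(\tilde\theta)^\top V_k=O_P(\rho_*)$.

The map $\psi^\circ$ is the projection onto a ball. Hence $|V_k|\lesssim x\wedge\bar\tau$. Also $\{\psi^\circ(y)-\psi^\circ(y-z)\}\cdot z$ is always nonnegative, and it is at least $|z|(|z|\wedge\bar\tau/2)$ when $|y|\le\bar\tau/2$. Therefore

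$$e^\top\sum_kA_{t_k}(\tilde\theta)^\top V_k\ge(x\wedge\bar\tau)\Big\{c\sum_k|A_{t_k}e|^2\,\mathbf1\{|Y_k|\le\bar\tau/2\}-o_P(n)\Big\}.$$

The probability $P(|Y_1|\le\bar\tau/2)$ is bounded below. By Lemma 1(a) and A3, the expression in braces is at least $c'n$, uniformly in $e$, with probability tending to one. So $n(x\wedge\bar\tau)=O_P(\rho_*)$. Since $\rho_*=o(n\bar\tau)$, we get $nx=O_P(\rho_*)$, which is the upper bound. Under R2, the same proof works with $\bar\tau$ replaced by any $\delta$ satisfying (2.2).

For the lower bound, let $h=Au$. The information $E\,\Xi_{\rho_*\bar h}^2$ is bounded under R1 and R2 by (5.10). In the remaining case $\rho_*^2\asymp na^2$, and the information is bounded by that of $J$ alone. As it is a quadratic form in $u$, it is at most $C|u|^2$. Now use (5.9) and Lemmas 2 and 3. ∎

### 5.4 Proof of Theorem 3

By Theorem 2 and (5.13), Lemma 5(ii) applies with $z=R(\tilde\theta)-Y$ and $u_n=-(\tilde\theta-\theta_n)/(\epsilon\rho)$. The pilot error therefore cancels in (2.5).

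By Lemma 5(i), the bound (5.12) also holds for $\psi_k(Y)$. So we may replace $w(\tilde\theta)$ by $w=w(\theta_0)$, and

$$\frac{\hat\theta-\theta_n}{\epsilon\rho}=\Big(\int_0^1w^\top A\,dt\Big)^{-1}\frac1\rho\sum_kw_{t_k}^\top(G_k+J_k^*)+o_P(1).\tag{5.14}$$

This gives the stated limit.

Since $\theta_n\to\theta_0$ was arbitrary, the convergence is locally uniform in $\theta_0$. The convergence (5.11) is locally uniform by Dini's theorem. A diagonal argument over $(N,m,K)$ and an increasing sequence of compact subsets of $\Theta_0$ gives the last assertion. ∎

### 5.5 Proof of Theorem 4

If $\nabla_\theta x_t(\theta_0)u=0$ for all $t$, then $Au\equiv0$, so $u=0$ by A3. Together with A2, this gives $\bar\theta-\theta_n=O_P(\epsilon)$. Hence

$$\max_k|\bar R_k-Y_k|=O_P(1/n)=O_P(n^{-c}v).$$

The probability $P(|J_1|>n^{-c/2}v)$ is polynomially small. So the distribution functions of $|Y_1|/v$ and $|Y_1+Y_2|/(2^Hv)$ are polynomially close to that of the norm of a standard Gaussian vector. By Lemma 1(a), both $\hat v/v-1$ and $\hat H-H$ are $O_P(n^{-c'})$ for some $c'>0$, before rounding.

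For $x\sim v\log n$, the Gaussian tail is negligible and $nP(|Y_1|>x)\sim\bar\nu(x)\to\infty$. Lemma 1(a), monotonicity and regular variation give

$$\mathcal N(\hat v\log n)/\bar\nu(v\log n)\to1\quad\text{in probability}.$$

Here $\ell\asymp\log n$ and $\log\{n/\bar\nu(v\log n)\}\sim\ell$. Thus $\log\hat\delta$ is within $o_P(1/\log n)$ of $\log\delta_n$, for a deterministic sequence $\delta_n$ satisfying (2.2).

With probability tending to one, the rounded pair is therefore one of four deterministic pairs. Lemma 5 and the proof of Theorem 2 apply to each of these four sequences. Each yields (5.14). The four right sides differ by $o_P(1)$, because $\sigma^2(x)\sim\sigma^2(x')$ when $x\sim x'$. The selected estimator has the same expansion. ∎

### 5.6 Proof of Theorem 5

Measure lengths in units of $a$. Then $Y$ is a fixed stationary sequence. Given $D=\operatorname{diag}(D_k)$, it is Gaussian with covariance $\lambda^2\Gamma+D$.

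*Step 1: dependence between blocks.* For disjoint finite sets $B,B'$, put $\gamma(B,B')^2=\sum_{k\in B,l\in B'}\Gamma_{kl}^2$. Let $\Sigma$ be the conditional covariance on $B\cup B'$, and let $\Sigma'$ be its block diagonal part. Both dominate $D$. The symmetrized divergence between the two Gaussian laws is

$$\tfrac d2\operatorname{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}\le\tfrac d2\|D^{-1/2}(\Sigma-\Sigma')D^{-1/2}\|_{HS}^2.$$

Average over $D$ and use convexity of the divergence. The mutual information then satisfies

$$\mathrm{MI}(Y_B;Y_{B'})\lesssim\gamma(B,B')^2.\tag{5.15}$$

Odd functions of a block are centred given $D$. Apply Gebelein's inequality conditionally, then Cauchy–Schwarz and the independence of $D_B$ and $D_{B'}$. For odd $F,F'$ this gives

$$|\operatorname{Corr}(F(Y_B),F'(Y_{B'}))|\lesssim\gamma(B,B').\tag{5.16}$$

If $B$ lies to the left of $B'$ at distance $j\ge1$, then $\gamma(B,B')^2\lesssim j^{4H-2}$.

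*Step 2: constant shifts.* Fix a unit direction, and let $\Xi^B$ be the score of $Y_B$ for a common shift in that direction. It is odd and bounded, with bounded derivatives, since $|\nabla^jq|\lesssim q$. Comparison with $J$ gives $i_m\le mI_\alpha$.

Fill $\{1,\dots,n\}$ with blocks $B_j$ of length $m$, separated by gaps of length $\lceil\sqrt m\rceil$. Put

$$T_n=n^{-1/2}\sum_j\Xi^{B_j},\qquad \iota_m=\frac{i_m}{m+\lceil\sqrt m\rceil}.$$

We have $\sum_{j\ne i}\gamma(B_i,B_j)\lesssim m^{H-1/2}$. By (5.16), $\lim_n\operatorname{Var}T_n=\iota_m(1+O(m^{H-1/2}))$.

The score of a block is the conditional mean of the full score. So $n^{-1/2}E[T_n\Xi^{\{1,\dots,n\}}]\to\iota_m$. By Cauchy–Schwarz,

$$\liminf_n\frac{i_n}n\ge\frac{\iota_m}{1+Cm^{H-1/2}}>0.$$

Taking the upper limit in $m$ shows that $\iota$ exists.

We now use the vector Breuer–Major theorem [2, Theorem 4]. It states that normalized sums of a centred square integrable function of a stationary Gaussian vector sequence with absolutely summable covariances are asymptotically normal. It applies to $T_n$ once each $J_k$ is written as a function of independent Gaussian variables.

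By Taylor's formula and Lemma 1(a), a common shift of size $t/\sqrt n$ changes $T_n$ by $t\iota_m+o_P(1)$, uniformly for bounded $t$. A diagonal argument in $m$ and Lemma 6 give LAN for constant shifts. The information is $\iota$, and the central sequence is the normalized score.

*Step 3: step functions.* Let $B,B'$ be adjacent intervals with lengths of order $n$. Put

$$\Lambda=\log\frac{\mathsf p_{B\cup B'}}{\mathsf p_B\,\mathsf p_{B'}},$$

where $\mathsf p_B$ is the density of $Y_B$. Let $\Lambda'$ be the same quantity for the $\lfloor n^{1/4}\rfloor$ indices on each side of the cut.

The mutual information across a cut increases with the two intervals, and it is bounded by (5.15). Hence $E(\Lambda-\Lambda')\to0$. Also $Ee^{-(\Lambda-\Lambda')}=1$. Together these imply $\Lambda-\Lambda'=o_P(1)$.

Shifts $x$ with $\max_k|x_k|=O(n^{-1/2})$ give contiguous laws, as they already do for the i.i.d. sequence $J$. So $(\Lambda-\Lambda')(Y-x)=o_P(1)$ as well. The partial derivatives of $\Lambda'$ are uniformly bounded, so $\Lambda'(Y-x)-\Lambda'(Y)=O(n^{-1/4})$. Therefore $\Lambda(Y-x)-\Lambda(Y)=o_P(1)$.

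This says that log likelihood ratios add, up to $o_P(1)$, over the intervals of any fixed partition of $[0,1]$.

Delete the last $\lceil\sqrt n\rceil$ indices of each interval. By (5.15), the intervals become asymptotically independent in total variation. Their scores change by $o(\sqrt n)$ in $L^2$, because the squared distance between two nested scores is the difference of their informations. Step 2 now gives LAN for the shifts $\sqrt n\,\bar h$, with information $\iota\int|h|^2dt$, for every step function $h$.

Finally, comparison with $J$ and (5.9) show that the laws of $Y+\sqrt n\,\bar h$ and $Y+\sqrt n\,\bar h'$ are within $C\|h-h'\|_{L^2}$ in total variation. Approximating the columns of $A$ by step functions extends LAN to $h=Au$. Lemmas 2 and 3 complete the proof. ∎

## References

1. Aït-Sahalia, Y. and Jacod, J. (2008). Fisher's information for discretely sampled Lévy processes. *Econometrica* 76.
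2. Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* 22.
3. Asmussen, S. and Rosiński, J. (2001). Approximations of small jumps of Lévy processes with a view towards simulation. *J. Appl. Probab.* 38.
4. Beran, J. (1991). M estimators of location for Gaussian and related processes with slowly decaying serial correlations. *J. Amer. Statist. Assoc.* 86.
5. Bibinger, M. and Sonntag, M. Testing for jumps in processes with integral fractional part and jump-robust inference on the Hurst exponent. arXiv:2305.01751.
6. Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.
7. Cai, C., Chigansky, P. and Kleptsyna, M. (2016). Mixed Gaussian processes: a filtering approach. *Ann. Probab.* 44.
8. Clément, E. (2023). Hellinger and total variation distance in approximating Lévy driven SDEs. *Ann. Appl. Probab.* 33.
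9. Clément, E. and Gloter, A. (2015). Local asymptotic mixed normality property for discretely observed stochastic differential equations driven by stable Lévy processes. *Stochastic Process. Appl.* 125.
10. Figueroa-López, J. E. and Mancini, C. (2019). Optimum thresholding using mean and conditional mean squared error. *J. Econometrics* 208.
11. Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38.
12. Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
13. Ivanenko, D., Kulik, A. M. and Masuda, H. (2015). Uniform LAN property of locally stable Lévy process observed at high frequency. *ALEA* 12.
14. Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.
15. Kobayashi, M. and Shimizu, Y. Threshold estimation for jump-diffusions under small noise asymptotics. arXiv:2207.09852.
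16. Kulyk, O. M. and Masuda, H. LAD estimation of locally stable SDE. arXiv:2603.28564.
17. Kutoyants, Yu. A. (1994). *Identification of Dynamical Systems with Small Noise*. Kluwer.
18. Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16.
19. Long, H., Shimizu, Y. and Sun, W. (2013). Least squares estimators for discretely observed stochastic processes driven by small Lévy noises. *J. Multivariate Anal.* 116.
20. Mies, F. and Podolskij, M. Estimation of mixed fractional stable processes using high-frequency data. arXiv:2208.07453.
21. Shimizu, Y. Threshold estimation for stochastic processes with small noise. arXiv:1502.07409.
22. Sørensen, M. and Uchida, M. (2003). Small-diffusion asymptotics for discretely sampled stochastic differential equations. *Bernoulli* 9.
23. Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.
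24. van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
25. Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise. arXiv:2612.36936.
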